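\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Normal}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MHA}{MHA}
\DeclareMathOperator{\softmax}{softmax}

\title{A One-Row Proof of Gaussian Equivalence\\ for Multi-Head Self-Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The output spectrum of a randomly initialized multi-head self-attention
layer has the same limit as that of a Gaussian model, by a theorem of
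Hayase and Karakida. We give a short proof of their full theorem, including
key-dependent projections, almost-sure convergence of every moment, and the
formula for the leading singular value. The proof reduces the problem to
three estimates for a single softmax row. It needs no truncation, no matrix
concentration inequality, and no uniform concentration of the softmax
denominators.
\end{abstract}

\section{Introduction}
Multi-head self-attention \citep{vaswani} mixes the token representations in
a Transformer, and the singular values of its output measure the strength of
the resulting feature directions. At random initialization these singular
values can be studied by Gaussian equivalence, which substitutes a linear
Gaussian model for the nonlinear one.

\citet[Theorem~3.1]{hk} prove this equivalence for a complete layer whose
value and output projections may depend on the keys. Their proof goes from
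attention to the Gaussian model through four intermediate random matrices
and preserves every spectral moment at each step. The error of a step is
multiplied by powers of an operator norm. They therefore need operator-norm
bounds for the intermediate matrices, and convergence rates fast enough to
offset those bounds.

We prove the same theorem by working with the softmax rows themselves, which
are independent once the keys and projections are fixed. There are three
observations. First, subtracting from each row of scores its average leaves
the softmax unchanged and bounds its denominator below deterministically.
Second, two moment bounds for one row control all spectral moments and their
fluctuations, by an induction on the order. Third, once the moments are
bounded, it is enough to compare log-determinants. A row changes the
log-determinant by a $1$-Lipschitz function of one Euclidean norm, whatever
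the other rows are. Hence no rate is needed, and the rows need not be
centered or have exactly matching covariances.

\subsection{Related Work}
The closest work is \citet{hk}. From it we keep the conditioning on the
weights, the treatment of the projections as one right multiplier, the
replacement of whole rows, the use of a Gaussian gradient bound, the
entrywise covariance expansion, and the rank-one argument for the leading
singular value. \citet{hck} treat a single attention matrix by polynomial
approximation of the exponential. \citet{jerschow} excludes nonleading
outliers in that model, using their bulk law, the conditional covariance of
the exponential features, and a local law. Linearization of such covariance
kernels goes back to \citet{elkaroui}.

For matrices with independent rows, concentration of quadratic forms is
known to determine the weak spectral limit \citep{baizhou}, and
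\citet{yaskov} proves this by replacing rows in the resolvent. These results
do not assert convergence of moments. Our replacement step is a variant of
Yaskov's that uses the log-determinant, or Shannon transform \citep{tulino};
\citet{korada} apply entrywise replacement to this functional. Our moment
bound is a rank-one inequality of matrix Rosenthal type \citep{mackey},
proved along the lines of the scalar inequality for nonnegative summands
\citep{rosenthal}. The martingale decomposition by rows is standard
\citep{baisilverstein}. We prove the versions needed here, and quote the
Marchenko--Pastur theorem only for a Gaussian matrix.

\section{Model and Assumptions}
\label{sec:model}
\subsection{Multi-Head Self-Attention}
We use the setting of \citet{hk}. The input is $X\in\R^{n\times d}$. Head
$r\in\{1,\dots,h\}$ has weights $W_r^Q,W_r^K\in\R^{d\times d_K}$ and
$W_r^V\in\R^{d\times d_V}$, and the output weight is
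$W^O\in\R^{hd_V\times d_O}$. With $Q_r=XW_r^Q$, $K_r=XW_r^K$,
$V_r=XW_r^V$, and the softmax taken along rows, put
\[
 S_r=\frac{Q_rK_r^\top}{\sqrt{d_K}},\qquad
 A_r=\softmax(\beta S_r),\qquad
 \MHA(X)=[A_1V_1,\dots,A_hV_h]W^O.
\]

\subsection{Assumptions}
Both $h$ and $\beta>0$ are fixed. As $n\to\infty$, the ratios $hd_K/n$,
$hd_V/n$, and $d_O/n$ tend to $\gamma_K,\gamma_V,\gamma_O\in(0,\infty)$.
The input is deterministic, $n\le d$, and $XX^\top=dI_n$.

The entries of all query weights together are i.i.d.\ $\Normal(0,1/d)$. So
are the entries of each single $W_r^K$, but the joint law of the keys across
heads is unrestricted. In particular, every $Q_r$ and $K_r$ is a standard
Gaussian matrix. Let $\mathcal F_n$ be the $\sigma$-field generated by the
key, value, and output weights at size $n$. We assume that the query weights
at size $n$ are independent of $\mathcal F_n$, and that almost surely
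\begin{equation}\label{eq:weights}
 \max_r\|V_r\|=O(\sqrt n),\qquad \|\sqrt{hd_V}\,W^O\|=O(\sqrt n).
\end{equation}
Here $\|\cdot\|$ is the operator or Euclidean norm, and $\|\cdot\|_F$ will
be the Frobenius norm. Constants in almost-sure bounds may depend on the
outcome. Different sizes share one probability space and may be dependent.

\section{Gaussian Equivalence}
Let $P=\one_n\one_n^\top/n$, $\theta_1=e^{\beta^2}-1$, and
$\theta_2=\beta^2$. Take independent $n\times n$ standard Gaussian matrices
$W_1,\dots,W_h$, jointly independent of the weights at size $n$, and put
\[
 A_r^\perp=A_r-P,\qquad
 Y_r^G=n^{-1/2}\bigl(\sqrt{\theta_2}\,S_r+\sqrt{\theta_1-\theta_2}\,W_r\bigr).
\]
Substituting $A_r^\perp$ or $Y_r^G$ for $A_r$ in $\MHA(X)$ defines the
centered output $\MHA^\perp(X)$ or the Gaussian output $\MHA^G(X)$. Set
\begin{align*}
 T&=n^{-1/2}(V_1\oplus\dots\oplus V_h)W^O,&
 \Sigma_K&=\bigoplus_r K_rK_r^\top/d_K,\\
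 \Sigma_G&=\theta_2\Sigma_K+(\theta_1-\theta_2)I_{hn},&
 \Sigma_{VO}&=T^\top\Sigma_GT.
\end{align*}
We write $\mu_R$ for the empirical eigenvalue law of $R\ge0$, and put
$\nu_M=\mu_{MM^\top}$, $s_1(M)=\|M\|$, and $m_q(\mu)=\int\lambda^q\,d\mu$.
The compound free Poisson law $\pi(\mu,\gamma)$ is the law with free
cumulants $\gamma m_q(\mu)$, $q\ge1$.

\begin{theorem}[Hayase and Karakida]\label{thm:main}
In the setting of Section~\ref{sec:model}, assume that $\mu_{\Sigma_{VO}}$
has a deterministic weak limit $\mu_{VO}$ almost surely. Then the following
hold with probability one. Weakly and in every moment,
\begin{equation}\label{eq:bulk}
 \lim_{n\to\infty}\nu_{\MHA^\perp(X)}
 =\lim_{n\to\infty}\nu_{n^{-1/2}\MHA^G(X)}=\pi(\mu_{VO},\gamma_O).
\end{equation}
Moreover, $\nu_{\MHA(X)}$ converges weakly to this law, and
\begin{equation}\label{eq:leading}
 \frac{s_1(\MHA(X))}{\sqrt{d_O}}
 =\frac{\|\one_n^\top[V_1,\dots,V_h]W^O\|}{\sqrt{nd_O}}+o(1).
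\end{equation}
\end{theorem}

Section~\ref{sec:proof} contains the entire proof. Table~\ref{tab:compare}
compares its ingredients with those of the original.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.2}
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.18\textwidth}
 >{\raggedright\arraybackslash}p{.41\textwidth}
 >{\raggedright\arraybackslash}p{.34\textwidth}@{}}
\toprule
Task & \citet{hk} & This paper\\
\midrule
Denominators & Simultaneous concentration at rate $n^{-1/2+\varepsilon}$ &
A deterministic lower bound and one second moment\\
Large singular values & Gaussian maxima, truncation, and matrix Chernoff for
all mixtures of rows & Induction on the moment order\\
Fluctuations & Poincar\'e for the whole matrix, with Jacobian and norm
bounds & Interlacing and Burkholder's inequality\\
Replacement & Trace expansion and $L^s$ concentration for every $s$ &
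Determinant lemma and one variance bound\\
Mean and covariance errors & Intermediate matrices, square-root and moment
perturbation bounds & Absorbed in the replacement step\\
\bottomrule
\end{tabular}
\end{table}

\section{Proof of Equivalence}
\label{sec:proof}
The two matrices in \eqref{eq:bulk} are
\begin{equation}\label{eq:factor}
 \MHA^\perp(X)=\sqrt n\,[A_1^\perp,\dots,A_h^\perp]\,T,\qquad
 n^{-1/2}\MHA^G(X)=[Y_1^G,\dots,Y_h^G]\,T.
\end{equation}
Given $\mathcal F_n$, the rows of $[S_1,\dots,S_h]$ are i.i.d.\
$\Normal(0,\Sigma_K)$. Each matrix in \eqref{eq:factor} therefore has
conditionally i.i.d.\ rows of the form $y^\top T/\sqrt n$. For the first,
$y^\top$ is a row of $n[A_1^\perp,\dots,A_h^\perp]$; we call this $y$ the
\emph{softmax row}. For the second, $y\sim\Normal(0,\Sigma_G)$ is the
\emph{Gaussian row}. We show that both satisfy the following conditions, and
then compare any two rows that do.

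\begin{assumption}[Conditions on one row]\label{ass:row}
The random vector $y\in\R^{hn}$ satisfies
\begin{align}
 \|\E yy^\top\|&=O(1),\tag{R1}\label{R1}\\
 \E\|y\|^{2q}&=O(n^q)\quad\text{for each integer }q\ge1,\tag{R2}\label{R2}\\
 \sup_{\|B\|\le1}\E\bigl|\|By\|-\|B\Sigma_G^{1/2}\|_F\bigr|&=o(\sqrt n),
 \tag{R3}\label{R3}
\end{align}
where $B$ ranges over deterministic matrices with $hn$ columns.
\end{assumption}

\subsection{Fixing the Weights}
\label{sec:fix}
Put $P^\perp=I_n-P$ and $\Pi=P^\perp\oplus\dots\oplus P^\perp$, with $h$
blocks. Subtracting the average score within each head turns the score
covariance into $C=\Pi\Sigma_K\Pi$.

\begin{lemma}[Key estimates]\label{lem:keys}
Almost surely, $\|C-\Sigma_K\|_F=O(1)$ and
\begin{equation}\label{eq:keys}
 \|C\|=O(1),\qquad \max_{i,j}|(C-I)_{ij}|\to0,\qquad
 \sum_j(C_{jj}-1)^2=O(1).
\end{equation}
The three bounds also hold with $\Sigma_K$ in place of $C$.
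\end{lemma}
\begin{proof}
We begin with $\Sigma_K$, for which it suffices to treat one head. A
standard Gaussian $n\times p$ matrix $Z$ satisfies
\begin{equation}\label{eq:gaussnorm}
 \Prob\{\|Z\|>2\sqrt n+\sqrt p\}\le2e^{-n/2}
\end{equation}
\citep[Corollary~5.35]{vershynin}, and we apply this to $K_r$. Next,
$\eta_{ij}=\sqrt{d_K}\,(K_rK_r^\top/d_K-I)_{ij}$ is a normalized sum of
$d_K$ i.i.d.\ centered variables with all moments finite, so
$\E\eta_{ij}^8=O(1)$. The $\eta_{jj}$ are independent with
$\E\eta_{jj}^2=2$, so $\E(\sum_j\eta_{jj}^2-2n)^4=O(n^2)$. For each
$\varepsilon>0$, Markov's inequality gives
\[
 \Prob\Bigl\{\max_{i,j}|\eta_{ij}|>\varepsilon\sqrt{d_K}\Bigr\}
 +\Prob\Bigl\{\sum_j\eta_{jj}^2>3n\Bigr\}=O(n^{-2}).
\]
Borel--Cantelli now proves the three bounds for $\Sigma_K$.

Finally, $\Sigma_K-C=(I-\Pi)\Sigma_K+\Pi\Sigma_K(I-\Pi)$, and each column of
the symmetric matrix $I-\Pi$ has norm $n^{-1/2}$. Thus $\Sigma_K-C$ has
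entries $O(n^{-1/2})$ and Frobenius norm $O(1)$, which transfers the bounds
to $C$.
\end{proof}

By \eqref{eq:weights}, $\|T\|=O(1)$ almost surely. Fix a realization of the
key, value, and output weights at all sizes for which this bound,
Lemma~\ref{lem:keys}, and $\mu_{\Sigma_{VO}}\Rightarrow\mu_{VO}$ hold. Then
$T$, $C$, and $\Sigma_G$ are deterministic with bounded norms. Until we
remove the conditioning in Section~\ref{sec:end}, $\E$ integrates over the
queries and the noise only. By independence, this computes the conditional
expectation given $\mathcal F_n$ at the fixed realization.

\subsection{Estimating One Row}
Let $\zeta\sim\Normal(0,\Sigma_K)$ be a score row and put
$z=\Pi\zeta\sim\Normal(0,C)$. Define $w,v\in\R^{hn}$ by
\[
 w_j=e^{\beta z_j-\beta^2/2},\qquad v_j=w_j-1.
\]
Each fixed moment of $w_j$ is bounded uniformly in $j$ and $n$. A
superscript $(r)$ denotes the block of head $r$, and $\bar w_r$ is the
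average of the entries of $w^{(r)}$. The softmax is unchanged by a common
shift of its arguments, and the entries of $z^{(r)}$ sum to zero. Hence the
softmax row satisfies
\begin{equation}\label{eq:row}
 y^{(r)}=\frac{w^{(r)}}{\bar w_r}-\one_n=\frac{P^\perp v^{(r)}}{\bar w_r},
 \qquad \bar w_r\ge e^{-\beta^2/2},
\end{equation}
where the lower bound is the arithmetic--geometric mean inequality.

\begin{lemma}[Second moments]\label{lem:second}
The matrix $\Lambda=\E vv^\top$ satisfies $\|\Lambda\|=O(1)$ and
$\|\Lambda-\Sigma_G\|_F=o(\sqrt n)$.
\end{lemma}
\begin{proof}
Let $\delta=\max_{i,j}|(C-I)_{ij}|$ and
$a_j=\E w_j=e^{\beta^2(C_{jj}-1)/2}=1+O(\delta)$. By the Gaussian moment
generating function,
\[
 \Lambda=\Gamma+(a-\one)(a-\one)^\top,\qquad
 \Gamma_{ij}=a_ia_j(e^{\beta^2C_{ij}}-1).
\]
The operator and Frobenius norms of the rank-one term equal
$\sum_j(a_j-1)^2$, which is $O(1)$ by \eqref{eq:keys}.

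For all $i,j$ we have $e^{\beta^2C_{ij}}-1=\theta_2C_{ij}+O(C_{ij}^2)$.
Since $\sum_jC_{ij}^2\le\|C\|^2$, the remainders form a symmetric matrix
with bounded absolute row sums, and hence with bounded norm. Thus
$\|\Gamma\|=O(1)$, which proves the first claim.

The same expansion gives $\Gamma_{ij}=\theta_2C_{ij}+O(\delta|C_{ij}|)$ for
$i\ne j$, while $\Gamma_{jj}=\theta_1+O(\delta)$. Therefore
\[
 \|\Gamma-\theta_2C-(\theta_1-\theta_2)I\|_F
 =O\bigl(\delta\|C\|_F+\delta\sqrt n\bigr)=o(\sqrt n).
\]
The second claim follows because $\|C-\Sigma_K\|_F=O(1)$.
\end{proof}

\begin{lemma}[Row estimates]\label{lem:row}
The softmax row and the Gaussian row satisfy Assumption~\ref{ass:row}.
\end{lemma}
\begin{proof}
Let $y$ be the softmax row. For $u\in\R^{hn}$, \eqref{eq:row} gives
\[
 \E(u^\top y)^2
 \le he^{\beta^2}\sum_r\E\bigl((P^\perp u^{(r)})^\top v^{(r)}\bigr)^2
 \le he^{\beta^2}\|\Lambda\|\|u\|^2,
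\]
which is \eqref{R1}. Condition \eqref{R2} follows from
$\|y\|\le e^{\beta^2/2}\|v\|$ and $\E\|v\|^{2q}\le(hn)^q\max_j\E v_j^{2q}$.

For \eqref{R3}, note that $y^{(r)}-v^{(r)}=w^{(r)}(1-\bar w_r)/\bar w_r$ and
$\E(\bar w_r-1)^2=\E(\one_n^\top v^{(r)}/n)^2\le\|\Lambda\|/n$. By
Cauchy--Schwarz,
\[
 \E\|y^{(r)}-v^{(r)}\|
 \le e^{\beta^2/2}\bigl(\E\|w^{(r)}\|^2\cdot\|\Lambda\|/n\bigr)^{1/2}=O(1).
\]
So it suffices to prove \eqref{R3} for $v$. Fix $\|B\|\le1$, and put
$U=\|Bv\|$ and $b=\|B\Sigma_G^{1/2}\|_F$. Both are nonnegative, so
$(\E U-b)^2\le|(\E U)^2-b^2|$, and hence
\begin{equation}\label{eq:biasvar}
 \E(U-b)^2\le2\Var U+|\E U^2-b^2|.
\end{equation}
By Lemma~\ref{lem:second},
\[
 |\E U^2-b^2|=|\Tr[B^\top B(\Lambda-\Sigma_G)]|
 \le\sqrt{hn}\,\|\Lambda-\Sigma_G\|_F=o(n).
\]
For the variance, write $z=C^{1/2}g$ with $g$ standard Gaussian. The
Poincar\'e inequality $\Var F(g)\le\E\|\nabla F(g)\|^2$
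\citep[Theorem~3.20]{blm}, applied to $F=(U^2+\varepsilon)^{1/2}$ with
$\varepsilon\downarrow0$, gives
\[
 \Var U\le\beta^2\|C\|\,\E\max_jw_j^2
 \le\beta^2\|C\|\Bigl(\sum_j\E w_j^4\Bigr)^{1/2}=O(\sqrt n).
\]
Both bounds are uniform in $B$, so \eqref{eq:biasvar} proves \eqref{R3}.

For the Gaussian row, \eqref{R1} and \eqref{R2} follow from
$\|\Sigma_G\|=O(1)$. With $U=\|By\|$ we have $\E U^2=b^2$ and, by
Poincar\'e, $\Var U\le\|\Sigma_G\|$. Again \eqref{eq:biasvar} gives
\eqref{R3}.
\end{proof}

\subsection{Bounding the Spectral Moments}
For a random vector $y\in\R^{hn}$, let $x_1,\dots,x_n$ be independent copies
of $T^\top y/\sqrt n$, and let $M(y)$ be the matrix with rows $x_i^\top$.
Put $H=\sum_ix_ix_i^\top$ and $H_i=H-x_ix_i^\top$, so that
$m_q(\nu_{M(y)})=n^{-1}\Tr H^q$ for $q\ge1$.

\begin{lemma}[Moments and their fluctuations]\label{lem:moments}
Under \eqref{R1} and \eqref{R2}, for each integer $q\ge1$,
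\[
 \E m_q(\nu_{M(y)})=O(1),\qquad
 \E\bigl|m_q(\nu_{M(y)})-\E m_q(\nu_{M(y)})\bigr|^4=O(n^{-3/2}).
\]
\end{lemma}
\begin{proof}
We first show that, for any matrix $R\ge0$ and vector $x$,
\begin{equation}\label{eq:rankone}
 x^\top(R+xx^\top)^qx\le2^q\bigl(x^\top R^qx+\|x\|^{2q+2}\bigr).
\end{equation}
By the scaling $(R,x)\mapsto(c^2R,cx)$ we may assume $\|x\|=1$. Expanding
the power writes the left side as a sum of $2^q$ products
$\prod_jx^\top R^{k_j}x$, with $k_j\ge0$ and $\sum_jk_j\le q$. Jensen's
inequality for the spectral measure of $R$ at $x$ gives
$0\le x^\top R^kx\le(x^\top R^qx)^{k/q}$ for $1\le k\le q$. Each product is
therefore at most $\max\{1,x^\top R^qx\}$, proving \eqref{eq:rankone}.

Now $\Tr H^{q+1}=\sum_ix_i^\top H^qx_i$, the vector $x_i$ is independent of
$H_i$, and $\Tr H_i^q\le\Tr H^q$. Taking $R=H_i$ in \eqref{eq:rankone}
gives
\[
 \E\Tr H^{q+1}
 \le2^q\bigl(n\|\E x_1x_1^\top\|\,\E\Tr H^q+n\E\|x_1\|^{2q+2}\bigr)
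 =O(\E\Tr H^q+n).
\]
Since $\E\Tr H=n\E\|x_1\|^2=O(n)$, induction yields $\E\Tr H^q=O(n)$ for
every $q$. This is the first claim.

For the second, put $\Delta_i=\Tr H^q-\Tr H_i^q$. The eigenvalues of $H$ and
$H_i\ge0$ interlace, so $0\le\Delta_i\le\|H\|^q$. By the first claim,
$\E\Delta_i^4\le(\E\Tr H^{8q})^{1/2}=O(\sqrt n)$. Let $\E_i$ denote
expectation given $x_1,\dots,x_i$. As $H_i$ does not involve $x_i$, the
martingale differences of $\Tr H^q$ are
$\xi_i=(\E_i-\E_{i-1})\Delta_i$, and $\E\xi_i^4\le16\,\E\Delta_i^4$.
Burkholder's inequality \citep{burkholder}, with an absolute constant $c$,
followed by Cauchy--Schwarz, gives
\[
 \E\Bigl(\sum_i\xi_i\Bigr)^4\le c\,\E\Bigl(\sum_i\xi_i^2\Bigr)^2
 \le cn\sum_i\E\xi_i^4=O(n^{5/2}).
\]
Dividing by $n^4$ completes the proof.
\end{proof}

\subsection{Comparing Log-Determinants}
With the moments bounded, one family of test functions suffices to compare
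them.

\begin{lemma}[Row replacement]\label{lem:replace}
If $y$ and $y'$ both satisfy Assumption~\ref{ass:row}, then
$\E m_q(\nu_{M(y)})-\E m_q(\nu_{M(y')})\to0$ for each integer $q\ge1$.
\end{lemma}
\begin{proof}
Fix $t>0$ and put $L(R)=\log\det(I+tR)$. For deterministic $R\ge0$ and
$x=T^\top y/\sqrt n$, the matrix determinant lemma gives
\[
 L(R+xx^\top)=L(R)+\log\bigl(1+\|By\|^2/n\bigr),\qquad
 B=\sqrt t\,(I+tR)^{-1/2}T^\top.
\]
Here $\|B\|\le\sqrt t\,\|T\|$, and $s\mapsto\log(1+s^2)$ is $1$-Lipschitz.
By \eqref{R3}, uniformly over all $R\ge0$,
\[
 \E L(R+xx^\top)=L(R)+\log\bigl(1+\|B\Sigma_G^{1/2}\|_F^2/n\bigr)+o(1).
\]
The same formula holds for $y'$. Take $M(y)$ and $M(y')$ independent and
exchange their rows one at a time, conditioning at each step on the other
$n-1$ rows. The $n$ exchanges change $\E L(H)$ by $o(n)$ in total. For the
mean laws $\bar\nu_n=\E\nu_{M(y)}$ and $\bar\nu_n'=\E\nu_{M(y')}$, this says
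\begin{equation}\label{eq:shannon}
 \int\log(1+t\lambda)\,d\bar\nu_n-\int\log(1+t\lambda)\,d\bar\nu_n'
 \longrightarrow0\qquad(t>0).
\end{equation}

By Lemma~\ref{lem:moments}, both sequences of laws have bounded moments of
every order. Any subsequence thus has a further subsequence along which they
converge weakly, say to $\nu$ and $\nu'$, and the integrals of $\lambda^q$
and $\log(1+t\lambda)$ converge by uniform integrability. Passing to the
limit in \eqref{eq:shannon} and then differentiating in $t$ gives
$\int(1+t\lambda)^{-1}d\nu=\int(1+t\lambda)^{-1}d\nu'$ for all $t>0$. The
Cauchy transforms of $\nu$ and $\nu'$ agree on the negative axis, so
$\nu=\nu'$ by analytic continuation. Hence the moment differences vanish
along the further subsequence, and therefore along the whole sequence.
\end{proof}

\subsection{Conclusion of the Proof}
\label{sec:end}
We use the Gaussian case of the theorem of \citet{mp}; see also
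\citet[Theorem~4.3]{baisilverstein}. Let $Z$ be an $n\times p$ standard
Gaussian matrix with $p/n\to\gamma\in(0,\infty)$, and let $D\ge0$ be
deterministic with $\|D\|=O(1)$ and $\mu_D\Rightarrow\mu$. Then
$\mu_{ZDZ^\top/n}$ converges weakly in probability to the law whose Cauchy
transform $G=G(z)$ solves
\[
 z=\frac1G+\gamma\int\frac{\lambda}{1-\lambda G}\,d\mu(\lambda).
\]
The usual statement takes $D$ diagonal, which is no restriction for Gaussian
$Z$. The last term is the $R$-transform
$\sum_{q\ge1}\gamma m_q(\mu)G^{q-1}$, so the limit is $\pi(\mu,\gamma)$. It
has compact support by \eqref{eq:gaussnorm}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\pi=\pi(\mu_{VO},\gamma_O)$. For the weights fixed in
Section~\ref{sec:fix}, $n^{-1/2}\MHA^G(X)$ has the law of
$Z\Sigma_{VO}^{1/2}/\sqrt n$. Its mean spectral law thus converges weakly to
$\pi$, and also in every moment because the moments are bounded
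(Lemmas~\ref{lem:row} and~\ref{lem:moments}). Lemma~\ref{lem:replace}
transfers these moment limits to the softmax row. Almost every realization
of the weights was admissible, so for either matrix $M$ in
\eqref{eq:factor},
\[
 \E[m_q(\nu_M)\mid\mathcal F_n]\longrightarrow m_q(\pi)\quad\text{a.s.}
\]

To remove the conditioning, fix $q$ and $\varepsilon>0$. Let $E_n$ be the
event that $m_q(\nu_M)$ differs from its conditional mean by more than
$\varepsilon$, and let $p_n=\Prob(E_n\mid\mathcal F_n)$.
Lemma~\ref{lem:moments} gives $p_n=O(n^{-3/2})$ almost surely, so
$p_n\le n^{-5/4}$ eventually. On the other hand,
\[
 \Prob\bigl(E_n\cap\{p_n\le n^{-5/4}\}\bigr)\le n^{-5/4}
\]
is summable. By Borel--Cantelli, almost surely only finitely many $E_n$
occur, whatever the dependence between sizes. Intersecting over $q$ and
rational $\varepsilon$ gives almost-sure convergence of all moments. Since
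$\pi$ has compact support, the method of moments gives weak convergence as
well. This proves \eqref{eq:bulk}.

Finally, $\MHA(X)=\MHA^\perp(X)+M_0$, where $M_0=P[V_1,\dots,V_h]W^O$ has
rank at most one and norm $\|\one_n^\top[V_1,\dots,V_h]W^O\|/\sqrt n$. By
interlacing, the distribution functions of $\nu_{\MHA(X)}$ and
$\nu_{\MHA^\perp(X)}$ differ by at most $1/n$, so the weak limits agree.
Convergence of the second moment gives, almost surely,
\[
 \bigl|s_1(\MHA(X))-\|M_0\|\bigr|\le\|\MHA^\perp(X)\|
 \le\bigl(n\,m_2(\nu_{\MHA^\perp(X)})\bigr)^{1/4}=O(n^{1/4}).
\]
Dividing by $\sqrt{d_O}$ proves \eqref{eq:leading}.
\end{proof}

\section{Discussion}
\subsection{General Right Multipliers}
The limits of $\mu_{\Sigma_{VO}}$ and $d_O/n$ served only to identify the
law of the Gaussian model. Let $T$ be any multiplier with $\|T\|=O(1)$
almost surely such that the queries, the noise, and the pair formed by the
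keys and $T$ are mutually independent. Conditioning on that pair, the same
proof shows that the spectral moments of the two products in
\eqref{eq:factor} have vanishing differences almost surely. This recovers
Lemma~4.6 of \citet{hk}, from which they derive their results on particular
architectures.

\subsection{Extensions}
The distribution of the keys was used only to prove the three bounds
\eqref{eq:keys} for $\Sigma_K$. Theorem~\ref{thm:main} therefore remains
true for deterministic or non-Gaussian keys that satisfy those bounds almost
surely, with the other assumptions unchanged. In particular, the
correlations between distinct keys may tend to zero at any rate.

\section{Conclusion}
Gaussian equivalence for multi-head self-attention follows from three
estimates for one softmax row. The first two bound the spectral moments and
their fluctuations, and the third identifies the limit through the
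log-determinant. Treating these two tasks separately removes the
intermediate matrix models and the estimates needed to connect them.

\end{document}
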